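\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Un}{\mathsf{U}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\one}{\vec 1}
\newcommand{\val}[2]{\langle #1,#2\rangle}

\title{Multiresource Jobs with Independent Decreasing Requirement Densities:\\
Two Resources Waste No Bottleneck Capacity, but Three Can}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multiresource-job (MRJ) queue with unit capacities and unit-mean exponential durations, no policy can sustain an arrival rate above $1/m$, where $m$ is the largest mean resource requirement. With one resource, this bottleneck bound is known to be the exact stability boundary whenever the requirement density is decreasing. We ask how much of this fact survives when there are several resources.

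We prove that the bound is exact for any two independent resources with decreasing densities. More generally, it is exact for every mixture of uniform distributions on rectangles anchored at the origin. For this whole class, discretized MaxWeight is throughput-optimal with one distribution-free family of efficient sets of polynomial size. The bound can fail to be exact for three independent resources with decreasing densities, and for two resources whose joint density is merely decreasing in each coordinate. For $d$ independent resources with decreasing densities, we show that it is exact once $1/m\ge\max(3,d)$, and also once $1/m\ge C\sqrt d$ for an absolute constant $C$. The order $\sqrt d$ is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

A job in a datacenter holds some CPU, some memory, and possibly other resources for as long as it runs. The simplest estimate of the capacity of such a system looks only at the busiest resource. Normalize each capacity and the mean job duration to $1$, let $V=(V_1,\dots,V_d)$ be the requirement vector of a job, and put $m=\max_j\E V_j$. The stability boundary $\lambda_V^*$ then obeys the \emph{bottleneck bound}
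\[
\lambda^*_V\le 1/m .
\]
Equality means that the scheduler can keep the bottleneck resource almost full almost all of the time. Usually it cannot, because jobs do not fit together exactly.

Yao, Kowalik, and Grosof \cite{YKG} recently studied the MRJ queue with continuously distributed requirements. For Lipschitz densities, they proved that discretized versions of MaxWeight and of the nonpreemptive Markovian Service Rate (nMSR) policy approach $\lambda^*_V$. They also found the value of $\lambda_V^*$ in two cases, and in both it equals the bottleneck bound. The first case is a centrally symmetric Lipschitz density, for which the average job takes half of the server. The second is a decreasing density, which is roughly the shape that they observe for both CPU and memory in a Google Borg trace. However, their theorem for decreasing densities and the accompanying 2-Bucket efficient set are limited to one resource, and their trace experiments treat CPU and memory separately. This leads to our question:
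\begin{quote}
\emph{If each resource has a decreasing requirement density, can the bottleneck still be fully used when the resources must be packed together?}
\end{quote}

One might try to pack each resource separately and then combine the packings. For independent resources this works when $1/m$ is an integer, since every resource can then be filled by the same fixed number of jobs. Otherwise, the number of jobs in service must vary. Jobs served in larger groups must be smaller on average in all bottleneck resources at once, and this creates correlations that the arriving jobs need not have.

We show that with two resources this obstacle can always be overcome. The bottleneck bound is exact for every pair of independent decreasing densities, and for a natural class of dependent ones (Theorem~\ref{thm:two}). No smoothness is needed, and a single job may occupy almost the whole server. As a consequence, we obtain efficient sets of polynomial size for this class (Theorem~\ref{thm:eff}).

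The number two cannot be raised: we give three independent resources with decreasing densities for which every policy wastes capacity (Theorem~\ref{thm:counter}). Such waste occurs only when few jobs fit in the server. For $d$ independent resources with decreasing densities, the worst-case threshold on $1/m$ above which waste disappears has order $\sqrt d$ (Theorems~\ref{thm:many} and~\ref{thm:cube}).

The rest of the paper is arranged as follows:
\begin{itemize}
\item Section~\ref{sec:prior} discusses earlier work on scheduling, packing, and mixability.
\item Section~\ref{sec:model} defines the queue, the policies, and the requirement distributions.
\item Section~\ref{sec:main} states the results.
\item Section~\ref{sec:proofs} proves them.
\end{itemize}

\section{Prior Work}\label{sec:prior}

\subsection{Multiresource-job Scheduling}

With finitely many job classes, the stability region is described by the convex hull of the service options. It is attained by MaxWeight \cite{MSY} and, without preemption, by nMSR policies \cite{CGB}. Psychas and Ghaderi \cite{PG} study a single resource with a general requirement distribution through successively finer partitions, and \cite{YKG} treats several resources. These results describe the stability boundary by linear programs, but do not evaluate it in general. We use the stability criterion of \cite{YKG}, as well as their idea of rounding requirements down and serving the uncovered jobs one at a time.

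Azar, Das, and Sun \cite{ADS} obtain asymptotically near-optimal makespan with several resources when all demands are small. Our results concern exact equality, and they allow large demands.

\subsection{Perfect Packing and Joint Mixability}

In stochastic bin packing, a distribution \emph{allows perfect packing} if the wasted fraction of space can be made to vanish. In one dimension, all decreasing densities have this property, by work of Kn\"odel, Karmarkar, and Loulou; see \cite{CL}. A discrete counterpart appears in \cite{CCG}. For vector packing, Karp, Luby, and Marchetti-Spaccamela \cite{KLM} analyze the uniform distribution on the unit cube. Rhee and Talagrand \cite{RT} give a general characterization of the limiting number of bins per item. We know of no earlier extension of the decreasing-density theorem to vector packing.

Our price functions are the superadditive dual-feasible functions of the packing literature \cite{CL}. The fact that such functions can be made symmetric is also standard; see \cite{ACCR} for vectors.

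A list of distributions is \emph{jointly mixable} if it has a coupling with constant sum. Wang and Wang characterized this property for monotone densities on the line \cite{WW11,WW16}, and their theorem is our main external tool. It concerns a fixed number of summands, so it directly settles the case of independent resources with $1/m$ an integer. The new work in this paper lies in the non-integer and dependent cases. Table~\ref{tab} summarizes the picture.

\begin{table}[ht]
\centering\small
\begin{tabular}{clll}
\toprule
$d$ & Requirement distribution & Is $\lambda^*_V=1/m$? & Reference\\
\midrule
$1$ & decreasing density & always & \cite{CL,YKG}\\
any & centrally symmetric Lipschitz density & always & \cite{YKG}\\
\midrule
$2$ & independent decreasing, or any rectangle mixture & always & Theorem~\ref{thm:two}\\
$2$ & density decreasing in each coordinate & not always & Theorem~\ref{thm:counter}\\
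$3$ & independent decreasing & not always & Theorem~\ref{thm:counter}\\
any & independent decreasing, $1/m\ge\min\{\max(3,d),C\sqrt d\}$ & always & Theorem~\ref{thm:many}\\
\bottomrule
\end{tabular}
\caption{When the bottleneck bound is exact.}\label{tab}
\end{table}

\section{Model}\label{sec:model}

\subsection{Basic Notation}

We write $\one=(1,\dots,1)$ and use $\preceq$ for the coordinatewise order. Floors and ceilings of vectors are taken coordinatewise. ``Decreasing'' and ``increasing'' are meant weakly. The uniform law on $[c,b]$ is $\Un[c,b]$, which is a point mass if $c=b$. We abbreviate
\[
S_a:=\Un[0,a].
\]
Laws are treated as measures, so $pS_a+qS_b$ denotes a mixture.

\subsection{The Continuous MRJ System}

We use the model of \cite{YKG}. The server has one unit of each of $d$ resources. Jobs arrive at Poisson rate $\lambda$, with i.i.d.\ requirements distributed as $V\in(0,1]^d$, where $V$ has a density $f$. Durations are independent $\mathrm{Exp}(1)$ variables that the policy does not observe. A Markovian policy may serve any set of jobs whose requirements sum to at most $\one$. It is stable if the empty state is positive recurrent. The stability boundary $\lambda_V^*$ is the supremum of the arrival rates at which some policy is stable. Throughout, $m:=\max_j\E V_j$.

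Under a stable policy, let $\mathcal J$ be the list of requirements in service in steady state. Every job that arrives during a regeneration cycle also departs during it, and each job in service departs at rate $1$. Hence
\begin{equation}\label{eq:flow}
\E\sum_{v\in\mathcal J}g(v)=\lambda\,\E g(V)\qquad\text{for all Borel } g\ge0 .
\end{equation}
Taking $g(v)=v_j$ gives the bottleneck bound $\lambda_V^*\le1/m$.

\subsection{Discretized Policies}

Fix an integer $K\ge1$. A job with requirement $v$ has type $\lceil Kv\rceil\in\Gamma_K:=\{1,\dots,K\}^d$. A \emph{service option} is a vector $M=(M^{(i)})_{i\in\Gamma_K}$ of nonnegative integers with $\sum_iM^{(i)}i\preceq K\one$. An \emph{efficient set} is a set $E$ of service options. Given the vector $q$ of queue lengths by type, the policy $K$-EMW serves an option in $E$ that maximizes $\sum_i q_iM^{(i)}$. When $E$ contains all options, the policy is called $K$-MW.

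Suppose that some probability distribution $\beta$ on $E$ satisfies
\begin{equation}\label{eq:dom}
\sum_M\beta(M)M^{(i)}>\lambda\,\pro(\lceil KV\rceil=i)\qquad\text{for all }i\in\Gamma_K .
\end{equation}
Then $K$-EMW with efficient set $E$ and $K$-MW are both stable \cite[Lemma~1]{YKG}. So is a suitable nonpreemptive $K$-nMSR policy, by the theorem of Chen, Grosof, and Berg quoted as \cite[Lemma~5]{YKG}. We need no other facts about these policies.

\subsection{Requirement Distributions}

Below, $U,U_1,U_2$ are uniform on $[0,1]$ and independent of each other and of everything else.

\begin{definition}
A law is \emph{decreasing on $[c,c+l]$} if it is the law of $c+AU$ for a random variable $A\in[0,l]$.
\end{definition}

By Khintchine's representation, these are the laws with a decreasing density on the interval, plus a possible atom at $c$. The standard two-dimensional version of this representation (see, e.g., \cite{PW}) gives the following class.

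\begin{definition}
A \emph{rectangle mixture} is the law of $(A_1U_1,A_2U_2)$, where $(A_1,A_2)$ is an arbitrary random vector in $(0,1]^2$.
\end{definition}

Every product of two decreasing densities on $(0,1]$ is a rectangle mixture. So is every density $f\in C^2([0,1]^2)$ with $\partial_1f\le0$, $\partial_2f\le0$, and $\partial_1\partial_2f\ge0$, because
\[
f(x,y)=f(1,1)-\int_x^1\partial_1f(u,1)\,du-\int_y^1\partial_2f(1,v)\,dv+\int_x^1\!\!\int_y^1\partial_1\partial_2f(u,v)\,dv\,du .
\]
Every rectangle mixture has a density that is decreasing in each coordinate.

\section{Main Results}\label{sec:main}

Our central result gives the stability boundary for two resources.

\begin{theorem}[Two resources]\label{thm:two}
Let $d=2$ and let the law of $V$ be a rectangle mixture; for example, let $V_1,V_2$ be independent with decreasing densities on $(0,1]$. Then
\[
\lambda_V^*=\frac1{\max(\E V_1,\E V_2)} .
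\]
For every $\lambda<\lambda_V^*$ and all large $K$, both $K$-MW and a suitable $K$-nMSR policy are stable.
\end{theorem}

For instance, the bivariate bounded Lomax density $6(1+v_1+v_2)^{-3}$ has dependent coordinates, and Theorem~\ref{thm:two} gives $\lambda^*_V=1/(3\ln\frac43-\frac12)\approx2.75$.

\medskip
\noindent\textit{Proof Sketch:} If capacity were wasted, duality would give prices under which the average job costs more than $m$. We find one wide and one tall rectangle on which the total overpricing is largest. By maximality, every strip along the top or right edge of either rectangle is also overpriced. We then show that these strips can be combined, up to centrally symmetric terms that cost exactly their share, to fill both resources exactly. This contradicts the validity of the prices. The full proof is in Section~\ref{ssec:two}. \hfill$\square$

\medskip
The efficient sets of polynomial size in \cite{YKG} require either one resource or central symmetry. The next theorem, proved in Section~\ref{ssec:eff}, provides such sets for rectangle mixtures. Let
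\[
\varepsilon_K:=\pro\big(\min\nolimits_jV_j\le1/K\big).
\]
This quantity tends to $0$, and it is $O(1/K)$ when the marginal densities are bounded.

\begin{theorem}[Efficient sets]\label{thm:eff}
Let $d=2$. For each $K$ there is a set $E_K$ of at most $K^6$ service options, depending only on $K$, with the following property. For every rectangle mixture, $K$-EMW with efficient set $E_K$ is stable whenever
\[
\lambda\Big(m+\frac1{2K}+\varepsilon_K\Big)<1 .
\]
In particular, this family of policies is throughput-optimal for all rectangle mixtures.
\end{theorem}

Theorem~\ref{thm:two} extends neither to three resources nor to all densities that decrease in each coordinate. Both examples below are verified in Section~\ref{ssec:counter}.

\begin{theorem}[Unavoidable waste]\label{thm:counter}
In each of the following cases, $\lambda_V^*<1/m$.
\begin{enumerate}
\item[(a)] $d=3$, the coordinates are independent, $V_1$ and $V_2$ are uniform on $(0,\frac34]$, and $V_3$ has density $\frac32$ on $(0,\frac12]$ and $\frac12$ on $(\frac12,1]$.
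\item[(b)] $d=2$, and $V$ is uniform on $\big((0,\frac12+\kappa]\times(0,\frac12]\big)\cup\big((0,\frac12-\kappa]\times(0,1]\big)$, where $\kappa=\frac{\sqrt5-1}4$.
\end{enumerate}
\end{theorem}

For independent resources, waste disappears once enough jobs fit in the server on average.

\begin{theorem}[Many independent resources]\label{thm:many}
There is an absolute constant $C$ such that the following holds. Let $V_1,\dots,V_d$ be independent, with arbitrary decreasing densities on $(0,1]$.
\begin{enumerate}
\item[(a)] $\lambda_V^*\ge\lfloor1/m\rfloor$.
\item[(b)] If $1/m\ge\max(3,d)$, then $\lambda_V^*=1/m$.
\item[(c)] If $1/m\ge C\sqrt d$, then $\lambda_V^*=1/m$.
\end{enumerate}
In each case, every arrival rate below the stated value is stabilized by $K$-MW and by a suitable $K$-nMSR policy, for all large $K$.
\end{theorem}

\noindent\textit{Proof Sketch:} Part (a) follows directly from the theorem of Wang and Wang. For (b), we give each resource its own adjustable job in the server and use an extremal argument. For (c), we label each requirement ``high'' or ``low'' and reduce the problem to packing the number of high labels of a job. That number is binomial, and its fluctuations of order $\sqrt d$ can absorb the effect of serving one more or one fewer job. The full proof is in Section~\ref{ssec:many}. \hfill$\square$

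\medskip
Our last result, proved in Section~\ref{ssec:cube}, shows that (a) and the order in (c) cannot be improved.

\begin{theorem}[Tightness]\label{thm:cube}
Let $1/m=n+\theta$, where $n\ge2$ is an integer and $0<\theta<1$, and let $V$ be uniform on $(0,2m]^d$. Then
\[
n\le\lambda_V^*\le n+\frac{n+\theta}{2(1-\theta)\sqrt{3d}} .
\]
\end{theorem}

Taking $\theta=\frac12$ shows that capacity is wasted whenever $n+\frac12<\frac12\sqrt{3d}$. For fixed $m$, the stability boundary converges to the integer $n$ as $d\to\infty$. Decreasing densities have $m\le\frac12$, so Theorems~\ref{thm:many}(a) and~\ref{thm:cube} also identify the worst case. Over all $d$ and all independent decreasing densities, the infimum of the attainable bottleneck utilization $m\lambda_V^*$ is exactly $\frac23$.

\section{Proofs}\label{sec:proofs}

Section~\ref{ssec:price} reduces stability to an inequality for price functions. Section~\ref{ssec:columns} describes how we build groups of jobs that fill the server. The remaining subsections prove the five theorems in order.

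\subsection{A Sufficient Stability Condition via Prices}\label{ssec:price}

A \emph{price function} is an upper semicontinuous function $\phi:[0,1]^d\to[0,1]$ such that $\phi(u)+\phi(v)\le\phi(u+v)$ whenever $u+v\preceq\one$. Such a function is increasing, and jobs that fit in the server together have total price at most $1$.

A \emph{$K$-cover} of $V$ is a nonnegative measure $\beta$ on service options such that
\[
\sum_M\beta(M)M^{(i)}\ge\pro(\lfloor KV\rfloor=i)\qquad\text{for all }i\in\Gamma_K .
\]

\begin{lemma}\label{lem:dual}
If $\E\phi(V)\le\tau$ for every price function $\phi$, then for every $K$ there is a $K$-cover of $V$ with mass at most $\tau$ that uses at most $(K-1)^d$ options.
\end{lemma}

\begin{proof}
By linear programming duality, the least mass of a $K$-cover equals $\sum_iy_i\pro(\lfloor KV\rfloor=i)$ for some $y\ge0$ satisfying $\sum_iy_iM^{(i)}\le1$ for all options $M$. Define
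\[
\phi(v)=\max\Big\{\sum_iy_iM^{(i)}:\ \sum_iM^{(i)}i\preceq Kv\Big\}.
\]
This is a price function, and $\phi(v)\ge y_i$ when $\lfloor Kv\rfloor=i\in\Gamma_K$. Hence the least mass is at most $\E\phi(V)\le\tau$. Since $V$ has a density, the constraints for types with a coordinate equal to $K$ are vacuous. A basic optimal solution therefore has at most $(K-1)^d$ nonzero entries.
\end{proof}

\begin{lemma}\label{lem:round}
Let the density of $V$ be decreasing in each coordinate. Let $E$ contain all single-job options and the support of a $K$-cover of mass at most $\tau$. If $\lambda(\tau+\varepsilon_K)<1$, then \eqref{eq:dom} holds for some probability distribution on $E$.
\end{lemma}

\begin{proof}
By monotonicity, $r_i:=\pro(\lceil KV\rceil=i)-\pro(\lfloor KV\rfloor=i)\ge0$ for $i\in\Gamma_K$. These numbers sum to $\varepsilon_K$. For each $i$, add to the cover mass $r_i$ on the option that serves one type-$i$ job, and then multiply by $\lambda$. The resulting measure satisfies \eqref{eq:dom} with weak inequalities and has mass less than $1$. Spreading the missing mass evenly over the single-job options makes every inequality strict.
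\end{proof}

Since $\varepsilon_K\to0$, Theorems~\ref{thm:two} and~\ref{thm:many} will follow once we bound $\E\phi(V)$ for all price functions. The bound needed is $m$, except in Theorem~\ref{thm:many}(a), where it is $1/\lfloor1/m\rfloor$.

In proving such a bound, we may first \emph{raise all the means} to any common value in $[m,\frac12]$. Indeed, write $V_j=A_jU_j$ and replace $A_j$ by $A_j+s_j(1-A_j)$ for a suitable constant $s_j\in[0,1]$. This preserves both rectangle mixtures and independence, and it does not decrease $\E\phi(V)$.

\subsection{Filling the Server Exactly}\label{ssec:columns}

The theorem of Wang and Wang \cite{WW16} (see also \cite[Section~2.2(e)]{W15}) states the following. Laws with decreasing densities on their supports $[c_i,b_i]$, whose means sum to $s$, have a coupling with constant sum if and only if
\[
\sum_ic_i+\max_i(b_i-c_i)\le s\le\sum_ib_i-\max_i(b_i-c_i).
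\]
We use it in the following form.

\begin{lemma}[Wang and Wang]\label{lem:ww}
For $i=1,\dots,N$, let $\alpha_i$ be decreasing on $[c_i,c_i+l_i]$, and let the means sum to $s$. If $\sum_ic_i+\max_il_i\le s$, then the $\alpha_i$ have a coupling with sum $s$ almost surely.
\end{lemma}

\begin{proof}
The mean of a decreasing density lies in the left half of its support. So for densities, the left inequality in the theorem implies the right one. In general, discard the constants with $l_i=0$, and replace each remaining $A_i$ by $\max(A_i,\delta)$ for small $\delta>0$. The new laws have densities, and their means are no smaller, so the hypothesis still holds. Now take a weak limit of the couplings as $\delta\to0$.
\end{proof}

We call a list of laws on $[0,1]$ a \emph{column} if it has a coupling with sum $1$. Suppose that $(\alpha_{1j},\dots,\alpha_{Nj})$ is a column for each resource $j$. Sampling these $d$ couplings independently gives $N$ random jobs whose requirements sum to $\one$, and job $i$ has law $\alpha_{i1}\otimes\dots\otimes\alpha_{id}$. We call this \emph{combining} the columns.

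\subsection{Proof of Theorem~\ref{thm:two}: Two Resources}\label{ssec:two}

By Section~\ref{ssec:price} and the bottleneck bound, it suffices to prove the following.

\begin{proposition}\label{prop:two}
If the law of $V$ is a rectangle mixture, then $\E\phi(V)\le m$ for every price function $\phi$.
\end{proposition}

\begin{proof}
We may assume that $\E V_1=\E V_2=m$. Suppose, for a contradiction, that $\E\phi(V)>m+\epsilon$ with $\epsilon>0$.

\medskip\noindent\textbf{Step 1: Symmetric prices.}
Let $\tilde\phi(v)=\phi(v)$ if $v_1\le\frac12$, and $\tilde\phi(v)=1-\phi(\one-v)$ if $v_1>\frac12$. Superadditivity gives $\tilde\phi\ge\phi$, and it follows that $\tilde\phi$ is increasing. A list of jobs with sum $\one$ contains at most one job $v$ with $v_1>\frac12$. If there is one, the other jobs have total price at most $\phi(\one-v)$. So $\tilde\phi$ sums to at most $1$ over any such list.

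For $\theta\in\R$, put $\psi_\theta(v)=\tilde\phi(v)-\theta v_1-(1-\theta)v_2$. For signed measures $\alpha,\beta$ on $[0,1]$, write $\val\alpha\beta=\int\psi_\theta\,d(\alpha\otimes\beta)$. Combining columns gives
\begin{equation}\label{eq:col}
\sum_{i=1}^N\val{\alpha_i}{\beta_i}\le0\qquad\text{whenever }(\alpha_i)_{i\le N}\text{ and }(\beta_i)_{i\le N}\text{ are columns.}
\end{equation}
Moreover, $\psi_\theta(\one-v)=-\psi_\theta(v)$ almost everywhere. Call a signed density \emph{even} or \emph{odd} according to its symmetry about $\frac12$. Then
\begin{equation}\label{eq:sym}
\val\alpha\beta=0\qquad\text{if $\alpha,\beta$ have densities that are both even or both odd.}
\end{equation}
For $0<x<1$, the signed measure $xS_x-(1-x)S_{1-x}$ is even. Hence, for $\sigma$ with an even density,
\begin{equation}\label{eq:flip}
x\val{S_x}\sigma=(1-x)\val{S_{1-x}}\sigma,\qquad x\val\sigma{S_x}=(1-x)\val\sigma{S_{1-x}} .
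\end{equation}

\medskip\noindent\textbf{Step 2: A wide and a tall maximizer.}
For $p\in[0,1]^2$, define
\[
H_\theta(p)=\int_{[0,p_1]\times[0,p_2]}(\psi_\theta-\epsilon)=H_0(p)-\tfrac12\theta\,p_1p_2(p_1-p_2),
\qquad h(\theta)=\max_pH_\theta(p).
\]
For every $\theta$ we have $\E\psi_\theta(V)>\epsilon$. Since $V$ has a rectangle mixture as its law, $h(\theta)>0$. The function $h$ is continuous and tends to infinity as $\theta\to\pm\infty$. Fix a $\theta$ that minimizes it.

If all maximizers of $H_\theta$ had $p_1>p_2$, then by compactness a small increase in $\theta$ would decrease $h$. Similarly, they cannot all have $p_1<p_2$. So there are maximizers, possibly equal,
\[
w=(b_1,a_2)\ \text{ with }a_2\le b_1,\qquad \ell=(a_1,b_2)\ \text{ with }a_1\le b_2 .
\]
Since $h(\theta)>0$, the coordinates of every maximizer $p$ are positive. We claim that
\begin{equation}\label{eq:strip}
\val{\Un[c,p_1]}{S_{p_2}}\ge\epsilon\quad(0\le c\le p_1),\qquad
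\val{S_{p_1}}{\Un[c,p_2]}\ge\epsilon\quad(0\le c\le p_2).
\end{equation}
For $c<p_1$, the first inequality restates $H_\theta(p)\ge H_\theta(c,p_2)$. The case $c=p_1$ follows by letting $c\uparrow p_1$, because $\tilde\phi$ is increasing and $\psi_\theta-\tilde\phi$ is continuous. The second inequality is proved in the same way.

From now on we use only \eqref{eq:col}--\eqref{eq:strip}, which treat the two coordinates symmetrically.

\medskip\noindent\textbf{Step 3: Forbidden lists.}
Take a list $p^1,\dots,p^N$ of maximizers, with repetitions allowed. Assign each entry to coordinate $1$ or to coordinate $2$, using both. Let $T_j=\sum_ip^i_j$, and let $O_j$ be the list of the numbers $p^i_j$ over the entries \emph{not} assigned to $j$. We claim that it is impossible to have
\begin{equation}\label{eq:forbid}
1+\max\Big(\max O_j,\ \tfrac12\sum O_j\Big)\le T_j\le2\qquad\text{for both }j=1,2 .
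\end{equation}
Suppose that \eqref{eq:forbid} holds. Fix $j$ and put $\Delta=T_j-1$. Then
\[
\sum_i\min(p_j^i,\Delta)\ge2\Delta .
\]
Indeed, if no $p^i_j$ exceeds $\Delta$, this says $T_j\le2$. If exactly one does, it says that this one is at most $1$. If two or more do, it is immediate.

Together with \eqref{eq:forbid}, this lets us choose $\delta_i\in[0,\min(p^i_j,\Delta)]$ with $\sum_i\delta_i=2\Delta$ and with $\delta_i=p_j^i$ for all entries not assigned to $j$. The laws $\Un[p^i_j-\delta_i,p^i_j]$ have means summing to $1$, left endpoints summing to $1-\Delta$, and lengths at most $\Delta$. By Lemma~\ref{lem:ww}, they form a column. When we combine the two columns, each job has one of the forms in \eqref{eq:strip}. Then \eqref{eq:col} gives $N\epsilon\le0$, which proves the claim.

\medskip\noindent\textbf{Step 4: Every maximizer has a coordinate at most $\frac12$.}
Otherwise, by symmetry, we may take a maximizer $(a,b)$ with $\frac12<a\le b$. Put $s=1-a$, $t=1-b$, and $X=\Un[s,a]$. The law $X$ is even, and $t\le s$.

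If $b\le\frac23$, three copies of $(a,b)$ satisfy \eqref{eq:forbid}, which is impossible. If $b=1$, then $\val X{S_1}=0$ by \eqref{eq:sym}, contradicting \eqref{eq:strip}. So $\frac23<b<1$. Let
\[
\alpha=\frac{b-2t}{b-t}S_t+\frac t{b-t}S_b ,
\]
a decreasing law on $[0,1]$ with mean $t$. By Lemma~\ref{lem:ww}, both $(X,S_s,S_a)$ and $(\alpha,S_b,S_b)$ are columns. By \eqref{eq:flip}, $\val X\alpha=\frac{b-t}t\val X{S_b}$. Also, $S_s=\frac asS_a-\frac{a-s}sX$. Therefore
\[
0\ge\val X\alpha+\val{S_s}{S_b}+\val{S_a}{S_b}
=\Big(\frac1t-\frac1s\Big)\val X{S_b}+\frac1s\val{S_a}{S_b}\ge\frac\epsilon t ,
\]
where the last step uses \eqref{eq:strip} and $t\le s$. This is a contradiction. In particular,
\begin{equation}\label{eq:half}
a_1\le\tfrac12,\qquad a_2\le\tfrac12 .
\end{equation}

\medskip\noindent\textbf{Step 5: We have $a_j+2b_j<2$ for at least one $j$.}
Otherwise, $t_j:=1-b_j$ satisfies $2t_j\le a_j\le\frac12$ for both $j$. Fix $j$ and drop the subscript for the moment. Let $X=\Un[t,b]$, let $Y$ have density $(\ind_{[t,a]}+\ind_{[t,1-a]})/(1-2t)$, and let $Z=S_a+S_{1-a}-Y$. The density of $Z$ is
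\[
\frac1{1-2t}\Big(2\cdot\ind_{[0,t]}+\frac{1-a-2t}a\,\ind_{[0,a]}+\frac{a-2t}{1-a}\,\ind_{[0,1-a]}\Big),
\]
and all the coefficients are nonnegative. So $X,Y,Z$ are decreasing laws on intervals with left endpoints $t,t,0$ and lengths at most $1-2t$. Their means sum to $1$. By Lemma~\ref{lem:ww}, they form a column.

The law $X$ is even. Averaging $Y$ with its reflection about $\frac12$ gives $X$, so $Y-X$ is odd. Restoring the subscripts, we obtain from \eqref{eq:sym} that $\val{Y_1}{Y_2}=\val{Y_1}{X_2}+\val{X_1}{Y_2}$. Now apply \eqref{eq:col} to $(Z_1,Y_1,X_1)$ and $(X_2,Y_2,Z_2)$, and then use \eqref{eq:flip}:
\[
0\ge\val{Y_1+Z_1}{X_2}+\val{X_1}{Y_2+Z_2}
=\frac{\val{S_{a_1}}{\Un[t_2,b_2]}}{1-a_1}+\frac{\val{\Un[t_1,b_1]}{S_{a_2}}}{1-a_2}.
\]
Both numerators are at least $\epsilon$, by \eqref{eq:strip} for $\ell$ and for $w$. This is a contradiction.

\medskip\noindent\textbf{Step 6: A forbidden list exists.}
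Consider $n_1\ge1$ copies of $w$ assigned to coordinate $1$ and $n_2\ge1$ copies of $\ell$ assigned to coordinate $2$. Then $T_1=n_1b_1+n_2a_1$ and $T_2=n_2b_2+n_1a_2$. Put $\gamma(1)=0$ and $\gamma(n)=n/2$ for $n\ge2$. The lower bounds in \eqref{eq:forbid} become
\begin{equation}\label{eq:lower}
n_1b_1+\gamma(n_2)a_1\ge1,\qquad n_2b_2+\gamma(n_1)a_2\ge1 .
\end{equation}
Let $R_j(n)$ be the least positive integer $k$ with $kb_j+\gamma(n)a_j\ge1$. Each $R_j$ is decreasing, so $R_1\circ R_2$ is an increasing self-map of $\{1,\dots,R_1(1)\}$ and has a fixed point. Thus we can choose $n_1=R_1(n_2)$ and $n_2=R_2(n_1)$, and then \eqref{eq:lower} holds. By symmetry, assume $n_1\le n_2$. In each of the following cases we find a list satisfying \eqref{eq:forbid}.

\begin{itemize}
\item \emph{$n_1\ge2$.} Minimality gives $(n_1-1)b_1+\frac12n_2a_1<1$. Hence $T_1\le2(n_1-1)b_1+n_2a_1<2$. In the same way, $T_2<2$.

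\item \emph{$n_1=n_2=1$.} Then $T_1,T_2\le2$ trivially.

\item \emph{$n_1=1$ and $n_2=2$.} By \eqref{eq:half}, $T_1=b_1+2a_1\le2$. We are done unless $T_2=2b_2+a_2>2$. In that event, Step~5 gives $2b_1+a_1<2$, and we use two copies of $w$ and one of $\ell$ instead. The new totals are $2b_1+a_1<2$ and $b_2+2a_2\le2$. The new conditions \eqref{eq:lower} are $2b_1\ge1$ and $b_2+a_2\ge1$. The first follows from \eqref{eq:half} and the old condition $b_1+a_1\ge1$. The second follows from $2b_2+a_2>2$.

\item \emph{$n_1=1$ and $n_2=n\ge3$.} Minimality gives $(n-1)b_2<1$, so $T_2=nb_2+a_2<\frac32+\frac12$. We are done unless $T_1=b_1+na_1>2$. In that event,
\[
\frac1n<a_1\le b_2<\frac1{n-1},
\]
and we use $2(n-1)$ copies of $\ell$ instead, assigning half of them to each coordinate. Both new totals $T_j$ lie in $(\frac43,2)$. Each $O_j$ consists of $n-1\ge2$ equal numbers with sum $T_j/2$. So the left side of \eqref{eq:forbid} is $1+T_j/4\le T_j$.
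\end{itemize}
This contradicts Step~3 and completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eff}: Efficient Sets}\label{ssec:eff}

For $k\in\Gamma_K$, let $\rho_k$ be the uniform law on $(0,k_1/K]\times(0,k_2/K]$. Consider the polytope
\[
\mathcal Q=\Big\{x\in\R_{\ge0}^{\Gamma_K}:\ \sum_kx_k\frac{k_j}{2K}\le1\ \text{ for }j=1,2\Big\}.
\]
A vertex of $\mathcal Q$ has at most two nonzero entries and is determined by its support. So there are at most $K^4$ nonzero vertices.

Let $x$ be a nonzero vertex. The measure $\sum_kx_k\rho_k$ is a multiple of a rectangle mixture, and both of its first moments are at most $1$. Extend the notion of a $K$-cover to finite measures by scaling. By Proposition~\ref{prop:two} and Lemma~\ref{lem:dual}, this measure has a $K$-cover of mass at most $1$ that uses at most $(K-1)^2$ options. Fix one such cover for each vertex. Let $E_K$ consist of all the options that they use, together with the single-job options. Then $|E_K|\le K^4(K-1)^2+K^2\le K^6$.

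Now let the law of $V$ be any rectangle mixture. For fixed $a\in(0,1]$, the variable $\lceil KaU\rceil$ has a decreasing mass function, so its law is a mixture of uniform laws on sets $\{1,\dots,r\}$ with $r\le K$. Conditioning on $(A_1,A_2)$, we find $V'\sim\sum_kx_k\rho_k$ that gives each grid cell the same probability as $V$ does. Since $V'$ is uniform within each cell,
\[
\E V_j'=\frac{\E\lfloor KV_j\rfloor}K+\frac1{2K}\le m':=m+\frac1{2K}.
\]
Thus $x/m'$ is a convex combination of vertices of $\mathcal Q$. The same combination of their covers, multiplied by $m'$, is a $K$-cover of $V$ supported on $E_K$, with mass at most $m'$. Lemma~\ref{lem:round} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:counter}: Unavoidable Waste}\label{ssec:counter}

If the server is always full and holds fewer than three jobs on average, then it must often hold two exactly complementary jobs. The following lemma quantifies this.

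\begin{lemma}\label{lem:pair}
If $\E V_j=m$ for all $j$ and $\lambda_V^*=1/m$, then $\int\min\big(f(v),f(\one-v)\big)\,dv\ge6m-2$.
\end{lemma}

\begin{proof}
Take stable policies with arrival rates $\lambda\to1/m$, and let $N=|\mathcal J|$. By \eqref{eq:flow}, $\E N=\lambda$, and the unused amount of each resource has mean $1-\lambda m\to0$. For $0<\delta<1$, Markov's inequality and \eqref{eq:flow} give
\[
\pro(N\le1)\le\frac{1-\lambda m}\delta+\lambda\,\pro(V_1>1-\delta).
\]
Hence $\pro(N\le1)\to0$. Since $\E N\ge3-\pro(N=2)-3\pro(N\le1)$, we get $\liminf\pro(N=2)\ge3-1/m$.

On the event $N=2$, list the two jobs in random order as $(u,v)$. This defines a subprobability measure on $[0,1]^{2d}$. By \eqref{eq:flow}, each of its two marginals has density at most $f/(2m)$. Any subsequential weak limit satisfies the same bounds, has mass at least $3-1/m$, and is supported on $\{u+v=\one\}$. Its first marginal therefore has density at most $\min(f(u),f(\one-u))/(2m)$. Integrating gives the claim.
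\end{proof}

In case (a), all three means equal $\frac38$, so $6m-2=\frac14$. The integral in Lemma~\ref{lem:pair} is $\frac23\cdot\frac23\cdot\frac12=\frac29<\frac14$.

In case (b), $\E V_1=\frac14+\kappa^2$ and $\E V_2=\frac12-\frac\kappa2$. Both equal $\frac{5-\sqrt5}8>\frac13$, so $6m-2>0$. The support meets its reflection in a null set, so the integral is $0$.

In both cases, Lemma~\ref{lem:pair} gives $\lambda_V^*<1/m$. \qed

\subsection{Proof of Theorem~\ref{thm:many}: Many Independent Resources}\label{ssec:many}

Fix a price function $\phi$. For laws $\mu_1,\dots,\mu_d$ on $[0,1]$, put
\[
G(\mu_1,\dots,\mu_d)=\int\big(\phi(v)-v_1\big)\,d(\mu_1\otimes\dots\otimes\mu_d).
\]
When columns are combined, the values of $G$ on the resulting jobs sum to at most $0$. By Section~\ref{ssec:price}, it suffices to prove that $G\le0$ when the $\mu_j$ are decreasing laws on $[0,1]$ with a common mean. This mean is $1/\lfloor1/m\rfloor$ in part (a), and $m$ in parts (b) and (c).

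We will use one further reduction. Every law on $[0,1]$ is a mixture of laws with the same mean and at most two support points. Applying this to $A$ shows that a decreasing law with mean $x$ is a mixture of laws of the form
\begin{equation}\label{eq:twostep}
pS_a+qS_b,\qquad p,q>0,\quad p+q=1,\quad a\le2x\le b,\quad pa+qb=2x,
\end{equation}
where $a=b$ is allowed. Since $G$ is linear in each argument, the $\mu_j$ can be replaced by laws of this form without changing their means or decreasing $G$.

\subsubsection{Part (a)}

By Lemma~\ref{lem:ww}, $n$ copies of a decreasing law on $[0,1]$ with mean $1/n$ form a column. Combining these columns gives $G\le0$ whenever the common mean is the reciprocal of an integer. \qed

\subsubsection{Part (b)}

Let $n=\lfloor1/m\rfloor\ge\max(3,d)$. Consider all $d$-tuples of decreasing laws on $[0,1]$ whose means have a common value in $[\frac1{n+1},\frac1n]$. This set is weakly compact, and $G$ is upper semicontinuous on it. Suppose that the maximum $\eta$ of $G$ on this set is positive. Take a maximizer $(\mu_1,\dots,\mu_d)$ consisting of laws of the form \eqref{eq:twostep}, with common mean $x$. By the proof of part (a), $x>\frac1{n+1}$. Hence $y:=1-(n-1)x$ satisfies
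\[
x\le y<2x,\qquad y<\frac2{n+1}\le\frac12 .
\]

For each $j$, write $\mu_j=pS_a+qS_b$ and define a law $\alpha_j$ with mean $y$ as follows.
\begin{itemize}
\item If $b\ge2y$, let $\alpha_j$ be a mixture of $S_a$ and $S_b$ with mean $y$.
\item If $b<2y$, let $c=2y-b\in(0,b)$ and $\alpha_j=\Un[c,b]=(bS_b-cS_c)/(b-c)$.
\end{itemize}
By Lemma~\ref{lem:ww}, $\alpha_j$ and $n-1$ copies of $\mu_j$ form a column. In the second case, the required inequality is $c+b=2y\le1$. Since $d\le n$, we can combine these columns with $\alpha_j$ in position $j$. Let $G_j$ be the value of $G$ when only $\mu_j$ is replaced by $\alpha_j$. Then
\begin{equation}\label{eq:b}
\sum_{j=1}^dG_j+(n-d)\eta\le0 .
\end{equation}

For small $s>0$, each $(1+s)\mu_j-s\alpha_j$ is a mixture of $S_a$, $S_b$, and possibly $S_c$, so it is a decreasing law. These laws have the common mean $x-s(y-x)$, which still lies in $[\frac1{n+1},\frac1n]$. The value of $G$ on them is a polynomial in $s$. By maximality, its derivative $\sum_j(\eta-G_j)$ at $s=0$ is at most $0$. Adding this inequality to \eqref{eq:b} gives $n\eta\le0$, a contradiction. \qed

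\subsubsection{Part (c)}

We may assume that $d\ge d_0$, for an absolute constant $d_0\ge16$ fixed below. To do so, add coordinates that $\phi$ ignores and enlarge $C$. Put $\Lambda=1/m$, and let $R$ be an integer nearest to $5.5\Lambda$. Define
\[
m^-=\frac5R,\qquad m^+=\frac6R,\qquad\pi=Rm-5 .
\]
Then $m=\pi m^++(1-\pi)m^-$ and $|\pi-\frac12|\le\frac m2$. We take $C\ge20$, so that
\[
0.4\le\pi\le0.6,\qquad 0.9m\le m^-<m<m^+\le1.1m .
\]
The first lemma splits each requirement into a high and a low version.

\begin{lemma}\label{lem:split}
Let $\mu$ have the form \eqref{eq:twostep} with mean $m$. Then $\mu=\pi\mu^++(1-\pi)\mu^-$ for laws $\mu^\pm$ with the following property. Whenever integers $k^+,k^-\ge3$ satisfy $k^+m^++k^-m^-=1$, the list of $k^+$ copies of $\mu^+$ and $k^-$ copies of $\mu^-$ is a column.
\end{lemma}

\begin{proof}
\emph{Case 1: $a\le2m^-$ and $b\ge2m^+$.} Let $\mu^\pm$ be the mixtures of $S_a$ and $S_b$ with means $m^\pm$, and apply Lemma~\ref{lem:ww}.

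\emph{Case 2: $b<2m^+$.} Let $A$ equal $a$ or $b$ with probabilities $p$ and $q$. Let $\rho\le\mu$ be the measure with density $\E[A^{-1}\ind_{[2m^+-A,A]};\,A>m^+]$. Its mass is
\[
\E\Big[\frac{2(A-m^+)}A;\ A>m^+\Big]\ge\frac{2m-m^+}{m^+}\ge\frac9{11}>\pi .
\]
Let $\mu^+$ be $\rho$ normalized to mass $1$. It is a mixture of uniform laws centered at $m^+$, so $k^+$ copies of it have a coupling with sum $k^+m^+$. Subtracting $\pi\mu^+$ from $\mu$ lowers the density of each component $S_A$ by a constant on a final segment, and leaves it nonnegative. So $\mu^-=(\mu-\pi\mu^+)/(1-\pi)$ is decreasing on $[0,b]$, with mean $m^-$. Since $b\le2.2m\le k^-m^-$, Lemma~\ref{lem:ww} couples $k^-$ copies of it with sum $k^-m^-$.

\emph{Case 3: $a>2m^-$ and $b\ge2m^+$.} Here $1.8m<a\le2m$. Let $z=q(b-2m)/m=p(2m-a)/m\le0.2p$, and write
\[
\mu=(zS_m+qS_b)+(pS_a-zS_m).
\]
Both parts are nonnegative, and both have mean $m$ after normalization. The property in the lemma is preserved under mixtures, because one component can be chosen for the whole column. So we may treat the two parts separately. Case~1 applies to the first.

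The second part, once normalized, is a mixture of $S_m$ and $\Un[m,a]$, whose means satisfy $m/2<m^-$ and $(m+a)/2>m^+$. Let $\mu^\pm$ be the mixtures of these two laws with means $m^\pm$. Each has a two-step, hence monotone, density on $[0,a]$. Each mean is at distance at least $0.7m\ge a/3$ from both endpoints. By Lemma~\ref{lem:ww}, applied after a reflection if the density is increasing, any three or more copies of either law have a coupling with constant sum.
\end{proof}

The second lemma arranges the labels so that every resource has the right number of high requirements, while the labels of a typical job are independent.

\begin{lemma}\label{lem:label}
There are absolute constants $d_0$ and $C$ such that the following holds for $d\ge d_0$ and $\Lambda\ge C\sqrt d$. There is a random $0$--$1$ matrix with $d$ columns and a random number $N$ of rows, $|N-\Lambda|\le1$, such that:
\begin{enumerate}
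\item[(i)] every column contains exactly $R-5N$ ones;
\item[(ii)] for each $\xi\in\{0,1\}^d$ with $|\xi|$ ones, the expected number of rows equal to $\xi$ is $\Lambda\pi^{|\xi|}(1-\pi)^{d-|\xi|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta$ be the $\mathrm{Binomial}(d,\pi)$ law. It suffices to construct row sums $B_1,\dots,B_N\in\{0,\dots,d\}$ with
\begin{equation}\label{eq:rows}
\sum_iB_i=d(R-5N),\qquad\E\,\#\{i:B_i=k\}=\Lambda\beta(k)\quad\text{for all }k .
\end{equation}
Indeed, place the ones row after row, moving cyclically through the columns. This gives (i). Then permute the columns uniformly at random. Each row is now uniform given its sum, which gives (ii).

Let $J$ be the set of $W=\lceil\sqrt d\,\rceil$ consecutive integers starting at $\lceil\pi d\rceil$. Let $\sigma$ be the uniform law on $J$, with mean $\bar\sigma$; note that $2\bar\sigma$ is an integer. By the de Moivre--Laplace local limit theorem, there are absolute constants $d_0\ge16$ and $c_0\in(0,1)$ such that $\beta\ge c_0\sigma$ for all $d\ge d_0$ and $\pi\in[0.4,0.6]$. Let $L=\lceil28\sqrt d\,\rceil$, and choose $C$ so large that $c_0\Lambda\ge8L$. Then
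\[
\beta'=\frac{\Lambda\beta-4L\sigma}{\Lambda-4L}
\]
is a probability law. We will draw $N-4L$ row sums from $\beta'$, and use $4L$ row sums with law $\sigma$ to correct the total.

\emph{The first rows.} Choose $N\in\{\lfloor\Lambda\rfloor,\lceil\Lambda\rceil\}$ with mean $\Lambda$, and let $N'=N-4L$. Let $Q$ be the quantile function of $\beta'$. With a single uniform variable $U$, set $B_i=Q((i-1+U)/N')$ for $i\le N'$. Given $N$, the expected number of these that equal $k$ is $N'\beta'(k)$. As $U$ varies, their sum varies by at most $d$, by telescoping. The discrepancy
\[
D=d(R-5N)-\sum_{i\le N'}B_i-4L\bar\sigma
\]
is an integer. Since $R=(5+\pi)\Lambda$, we have $\E[D\mid N]=-(5d+\bar\beta')(N-\Lambda)$, where $\bar\beta'\le d$ is the mean of $\beta'$. Hence $\E D=0$ and $|D|\le7d$.

Split $D$ into $L$ integers that are as equal as possible, append $L$ zeros, and shuffle the result uniformly to get $D_1,\dots,D_{2L}$. Each $D_i$ has law $\frac12\delta_0+\frac12\nu$, where $\nu$ has mean zero and is supported on integers of absolute value at most $7d/L+1\le W/2$.

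\emph{The correcting rows.} We claim that $\frac12\delta_0+\frac12\nu$ is the law of $X-X'$ for some coupling of $X,X'\sim\sigma$. The law $\nu$ is a mixture of $\delta_0$ and of mean-zero laws on pairs $\{-u,v\}$, where $u,v$ are positive integers with $u+v\le W$. It suffices to treat one such pair. Cut from $J$ as many disjoint blocks of $u+v$ consecutive integers as possible. They cover a fraction $\omega\ge\frac12$ of $J$. Rotating each block cyclically by $v$ moves $u$ of its points up by $v$ and the other $v$ points down by $u$. Obtain $X$ from $X'\sim\sigma$ by applying this permutation with probability $1/(2\omega)$, and the identity otherwise. This proves the claim.

For each $i\le2L$, sample $(X_i,X_i')$ from this coupling conditionally on $X_i-X_i'=D_i$. Use $X_i$ and $2\bar\sigma-X_i'$ as two further row sums. Each has law $\sigma$, and all $4L$ of them add up to $4L\bar\sigma+D$. This gives \eqref{eq:rows}.
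\end{proof}

To finish the proof of part (c), split each $\mu_j$ by Lemma~\ref{lem:split} and sample the matrix of Lemma~\ref{lem:label}. Each matrix column has $k^+=R-5N$ ones and $k^-=6N-R$ zeros. These satisfy $6k^++5k^-=R$, that is, $k^+m^++k^-m^-=1$. They also satisfy $k^\pm\ge0.4\Lambda-6\ge3$.

Independently for each resource $j$, apply the coupling of Lemma~\ref{lem:split}, with $\mu_j^+$ at the ones and $\mu_j^-$ at the zeros. We obtain $N$ jobs with sum $\one$. By (ii), their expected counting measure is
\[
\Lambda\bigotimes_{j=1}^d\big(\pi\mu_j^++(1-\pi)\mu_j^-\big)=\Lambda\,\mu_1\otimes\dots\otimes\mu_d .
\]
Hence $\Lambda\,G(\mu_1,\dots,\mu_d)\le0$. \qed

\subsection{Proof of Theorem~\ref{thm:cube}: Tightness}\label{ssec:cube}

The lower bound is Theorem~\ref{thm:many}(a). For the upper bound, consider a stable policy. Let $N=|\mathcal J|$, and let $\bar v$ denote the average of the coordinates of $v$. Since $N$ is an integer and $\sum_{v\in\mathcal J}\bar v\le1$,
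\[
(1-\theta)(N-n)\le\Big(N-\frac1m\Big)_+\le\sum_{v\in\mathcal J}\Big(1-\frac{\bar v}m\Big)_+ .
\]
The variable $\bar V/m$ has mean $1$ and variance $1/(3d)$, so $\E(1-\bar V/m)_+\le1/(2\sqrt{3d})$. Taking expectations and using \eqref{eq:flow} and $\lambda\le n+\theta$, we obtain
\[
(1-\theta)(\lambda-n)\le\frac{n+\theta}{2\sqrt{3d}},
\]
which is the stated bound. \qed

\section{Conclusion}

For two independent resources with decreasing requirement densities, and for all rectangle mixtures, the capacity of an MRJ queue is determined by the larger mean requirement alone. Efficient sets of polynomial size suffice to approach it. A third independent resource can force waste. For $d$ independent resources with decreasing densities, waste is possible only when the server holds $O(\sqrt d)$ average-sized jobs, and this order is tight.

Several questions remain. We have not classified the three-resource distributions with $2<1/m<3$ that waste capacity, and we have not optimized the constant $C$. The sets in Theorem~\ref{thm:eff} come from linear programs, and it would be useful to have explicit ones of size $O(K^2)$, in the spirit of the 2-Bucket set.

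\begin{thebibliography}{99}

\bibitem{ACCR} C.~Alves, J.~Val\'erio de Carvalho, F.~Clautiaux, and J.~Rietz. Multidimensional dual-feasible functions and fast lower bounds for the vector packing problem. \emph{European Journal of Operational Research} 233, 2014.

\bibitem{ADS} Y.~Azar, R.~Das, and H.~Sun. Multidimensional resource scheduling with small demands. arXiv:2609.39349, 2026.

\bibitem{CGB} Z.~Chen, I.~Grosof, and B.~Berg. Improving multiresource job scheduling with Markovian service rate policies. \emph{Proceedings of the ACM on Measurement and Analysis of Computing Systems} 9, 2025. arXiv:2504.08094.

\bibitem{CCG} E.~G. Coffman, Jr., C.~Courcoubetis, M.~R. Garey, D.~S. Johnson, P.~W. Shor, R.~R. Weber, and M.~Yannakakis. Perfect packing theorems and the average-case behavior of optimal and online bin packing. \emph{SIAM Review} 44:95--108, 2002.

\bibitem{CL} E.~G. Coffman, Jr. and G.~S. Lueker. \emph{Probabilistic Analysis of Packing and Partitioning Algorithms}. Wiley, 1991.

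\bibitem{KLM} R.~M. Karp, M.~Luby, and A.~Marchetti-Spaccamela. A probabilistic analysis of multidimensional bin packing problems. In \emph{Proceedings of STOC}, 1984.

\bibitem{MSY} S.~T. Maguluri, R.~Srikant, and L.~Ying. Stochastic models of load balancing and scheduling in cloud computing clusters. In \emph{Proceedings of IEEE INFOCOM}, 2012.

\bibitem{PW} M.~G. Pavlides and J.~A. Wellner. Nonparametric estimation of multivariate scale mixtures of uniform densities. \emph{Journal of Multivariate Analysis} 107, 2012.

\bibitem{PG} K.~Psychas and J.~Ghaderi. Scheduling jobs with random resource requirements in computing clusters. arXiv:1901.05998, 2019.

\bibitem{RT} W.~T. Rhee and M.~Talagrand. Multidimensional optimal bin packing with items of random size. \emph{Mathematics of Operations Research} 16(3), 1991.

\bibitem{WW11} B.~Wang and R.~Wang. The complete mixability and convex minimization problems with monotone marginal densities. \emph{Journal of Multivariate Analysis} 102, 2011.

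\bibitem{WW16} B.~Wang and R.~Wang. Joint mixability. \emph{Mathematics of Operations Research} 41:808--826, 2016.

\bibitem{W15} R.~Wang. Current open questions in complete mixability. \emph{Probability Surveys} 12, 2015. arXiv:1411.6190.

\bibitem{YKG} H.~Yao, W.~Kowalik, and I.~Grosof. Throughput-optimal multiresource-job scheduling with continuous requirement distribution. arXiv:2605.21715, 2026.

\end{thebibliography}

\end{document}
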